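# LOCAL STRUCTURE OF FEASIBLE SETS BEYOND NONDEGENERACY: UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that near a nondegenerate point the feasible sets of all nearby problems are $C^r$ diffeomorphic. We prove that for each finite $r\ge1$ this property, with no smoothness required in the parameter, is undecidable under either of two weaker hypotheses that he discusses. It is undecidable for parallel hyperplane sections of a spectrahedron in $\mathbb R^8$ containing a transverse segment through the point, and for one-parameter systems of three convex polynomial inequalities in $\mathbb R^7$ with a Slater point. Matrix orders and degrees are unrestricted. When the diffeomorphisms exist, their Lipschitz constants obey no computable bound. For $r=\infty$ we prove EXPSPACE-hardness for convex quadratic systems with a Slater point.

## 0. Introduction.

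Our subject is the parametrized constraint system

$$h(x,p)=0,\qquad x\in C\cap\Omega, \tag{0.1}$$

in which $C\subset\mathbb R^n$ is closed and convex, $\Omega$ is open, and $h$ is smooth with values in $\mathbb R^\ell$. Write $F(p)$ for its solution set, fix $x_0\in F(p_0)$, and put $D=h_x(x_0,p_0)$. Robinson [11] calls $x_0$ nondegenerate if there are a subspace $L$, mapped bijectively onto $\mathbb R^\ell$ by $D$, and a neighborhood $N$ of the origin, such that

$$C\cap(x_0+N)+L\cap N\subset C. \tag{0.2}$$

He proves that the parts of the sets $F(p)$ near $x_0$ are then $C^r$ diffeomorphic to one another. Nondegeneracy is not necessary for this conclusion, and one would like to weaken it to a necessary and sufficient condition. We show that no such condition can be tested by an algorithm, even among systems that come close to satisfying (0.2).

Section 1 formulates the conclusion as a property called $C^r$ stability, describes two classes of systems, and reviews earlier work. The first class satisfies the inclusion in (0.2) at the point $x_0$ itself. The second has polyhedral $C$ and satisfies Robinson's regularity condition.

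In Section 2 we construct systems of both classes in which the corners of $F(p)$ contain a small copy of a prescribed five-dimensional manifold. The copy shrinks to $x_0$ as $p\to p_0$. We show that the system is stable if the manifold is contractible, and unstable if it is connected but not simply connected.

Section 3 contains the main results: for each finite $r$, stability is undecidable in both classes, and the distortion of the diffeomorphisms has no computable bound. Section 4 gives a complexity lower bound for $r=\infty$.

Throughout, the perturbation is part of the input. Robinson's diffeomorphisms are also $C^r$ jointly in $(x,p)$. Our results for finite $r$ concern the existence of a diffeomorphism for each $p$, and make no claim about joint smoothness. The result of Section 4 covers both versions.

## 1. Stability.

A bijection between subsets of Euclidean spaces is a *$C^r$ diffeomorphism* if it and its inverse extend locally to $C^r$ maps on open sets.

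**DEFINITION 1.1:**

*The system (0.1) is* $C^r$ stable *at $(x_0,p_0)$ if for each open neighborhood $U$ of $x_0$ there is an open neighborhood $W$ of $x_0$ such that, for every $p$ near $p_0$, the set $W\cap F(p)$ is $C^r$ diffeomorphic to a relatively open subset of $U\cap F(p_0)$ containing $x_0$.*

Nondegeneracy implies stability by [11, Th. 2.2]. From now on $x_0=0$, $p$ is real, and $p_0=0$.

Directly after his definition, Robinson considers replacing (0.2) by

$$x_0+L\cap N\subset C. \tag{1.1}$$

He shows with a quadratic cone that (1.1) is strictly weaker. His example does not settle whether (1.1) implies stability, since the relevant parallel sections of that cone are affinely equivalent. Condition (1.1) in turn implies

$$D[\operatorname{lin}T_C(x_0)]=\mathbb R^\ell, \tag{1.2}$$

where $\operatorname{lin}T_C(x_0)$ is the lineality space of the tangent cone. This is the form of nondegeneracy generally used in later work. Weaker still is regularity, $0\in\operatorname{int}D(C-x_0)$.

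We shall use the following classes of systems, all with rational coefficients.

**Class A.** Here $C=\{x\in\mathbb R^8\mid A(x)\succeq0\}$, where $A$ is an affine function with symmetric matrix values that is positive definite somewhere. The set $C$ contains the segment $\{(0,\dots,0,t)\mid |t|<1\}$, and $h(x,p)=x_8-p$. These systems satisfy (1.1).

**Class B.** The feasible set is defined by three polynomial inequalities $\gamma_i(x,p)\le0$ in $x\in\mathbb R^7$. Each $\gamma_i(\cdot,p)$ is convex for $|p|\le1$. At $p=0$ the origin is feasible and there is a Slater point. With slack variables these are regular systems (0.1) with $C=\mathbb R^7\times\mathbb R^3_+$.

The closest positive results are sufficient conditions. Robinson [12] constructs diffeomorphisms onto the tangent cone for nondegenerate systems with polyhedral constraints. Bonnans and Shapiro [2] develop (1.2) for sets that are smoothly reducible to cones. For homeomorphisms there is an exact condition: by Guddat, Jongen and Rückmann [4], a compact feasible set is topologically stable under all small perturbations precisely when the Mangasarian–Fromovitz condition holds on it.

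Our source of undecidability is Novikov's theorem on the recognition of spheres [13, §10], [3]. Its use for algebraic hypersurfaces, and the deduction of noncomputable geometric bounds from it, go back to Nabutovsky [10]. Those results concern the global topology of manifolds, whereas our sets are convex and our question is local. What we add is a way to place a manifold in the corners of a regular convex system so that nothing but its topology distinguishes $F(p)$ from $F(0)$.

## 2. Local structure of a family of feasible sets.

Fix an integer $r\ge1$ and an odd integer $k\ge r+2$, and write $t^+=\max\{t,0\}$. In $\mathbb R^6$ let $E=\{y\mid y_1=0\}$, let $a=(0,1,0,0,0,0)$, and let $B$ be the open ball of radius $1/2$ about $a$.

Suppose $H\in\mathbb Q[y_1,\dots,y_6]$ is negative outside $B$. Let $d$ be the least odd integer exceeding its degree, put $m=kd$, and define

$$g(y)=y_1+|y|^{1-m}H^+(y)^k,\qquad X=g^{-1}(0). \tag{2.1}$$

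The second term of $g$, taken to be zero at the origin, has compact support in $B$. The function $g$ is $C^{r+1}$.

**DEFINITION 2.1:**

*The polynomial $H$ is* admissible *if it is negative outside $B$ and zero is a regular value of $g$.*

For admissible $H$, the set $X$ is a five-dimensional manifold that coincides with $E$ outside $B$. Put

$$Y=X\cap\operatorname{cl}B,\qquad Y'=\{y\in X\mid |y-a|<3/4\}.$$

Both $X$ and $Y'$ retract by deformation onto the compact set $Y$, and $0\notin Y'$.

For $(w,p)\in\mathbb R^6\times\mathbb R$ let

$$P_1=|w|^{m-1}w_1,\qquad P_2=\big[p^{2d}H(w/p^2)\big]^k,\qquad G_p(w)=|w|^2(P_1+P_2^+).$$

Both $P_1$ and $P_2$ are polynomials, and $P_2$ vanishes when $p=0$. With $\sigma=p^2$ we have

$$G_0(w)=|w|^{m+1}w_1,\qquad G_1(y)=|y|^{m+1}g(y),\qquad G_p(w)=\sigma^{m+2}G_1(w/\sigma)\quad(p\ne0). \tag{2.2}$$

Also,

$$G_p^+=|w|^2\max\{0,\ P_1,\ P_1+P_2\}. \tag{2.3}$$

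The last two terms of this maximum join with $r+1$ continuous derivatives, so they form no corner with each other. The third term can therefore move the corner between the first two without creating a new one.

We first realize the epigraph of (2.3), up to a change of coordinates, in each class. Representing rational functions by Schur complements of matrix pencils is a familiar technique; see [5].

**PROPOSITION 2.2:**

*From an admissible $H$ one can compute a system of class A, and one of class B, whose feasible sets in the region $|w|<1$ have, for $|p|<1$, the form*

$$F(p)=\{(w,v)\in\mathbb R^6\times\mathbb R\mid |w|<1,\ v\ge|w|^2q(w,p)+c(w,p)G_p^+(w)\}. \tag{2.4}$$

*Here $q$ and $c$ are computable rational functions without poles on the set $|w|\le1$, $|p|\le1$, and $c>0$ there. In class A the coordinate $x_8=p$ has been suppressed. In class B the functions $q$ and $c$ do not depend on $p$.*

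**PROOF:**

For class B, let $R$ range over $0,P_1,P_1+P_2$, and choose $j$ so that $2j$ bounds the degrees of the polynomials $|w|^2R$. From their coefficients compute an integer $\kappa$ such that their Hessians in $w$ have norm at most $\kappa(1+|w|^{2j-2})$ for $|p|\le1$. Then the three functions

$$\kappa(|w|^2+|w|^{2j})+|w|^2R-v$$

are convex in $(w,v)$. They vanish at the origin and are negative at $(0,1)$. By (2.3) they define (2.4) with $q=\kappa(1+|w|^{2j-2})$ and $c=1$.

For class A, put $z=(1,w,p)/4\in\mathbb R^8$. Then $0<|z|<1/2$ when $|w|\le1$ and $|p|\le1$. Choose $j$ at least as large as the degrees of $P_1$ and $P_2$, and rational tensors $u_1,u_2\in(\mathbb R^8)^{\otimes j}$ with $P_i=\langle u_i,z^{\otimes j}\rangle$.

On the space $\bigoplus_{s=0}^j(\mathbb R^8)^{\otimes s}$, let $Z$ send $\xi$ to $z\otimes\xi$ in degrees below $j$, and to zero in degree $j$. As $\|Z\|\le|z|$, the symmetric matrix

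$$Q=I-Z-Z^T$$

is positive definite. It is affine in $(w,p)$.

The orthonormal vectors $e_s=(z/|z|)^{\otimes s}$, $0\le s\le j$, span a subspace invariant under $Q$, and $e_0=1$ is constant. In this basis the restriction of $Q$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-|z|$. Its determinant $\Delta$ is a polynomial in $|z|^2$ and is positive. By Cramer's rule the component of $Q^{-1}e_0$ in degree $j$ is $z^{\otimes j}/\Delta$. Hence

$$\langle u_i,Q^{-1}e_0\rangle=P_i/\Delta .$$

For a pair of signs $\epsilon=(\epsilon_1,\epsilon_2)$ define

$$\rho_\epsilon=\sum_{i=1}^2\langle e_0+\epsilon_iu_i,\ Q^{-1}(e_0+\epsilon_iu_i)\rangle .$$

With $q=\rho_{(-,-)}$ and $c=4/\Delta$, we obtain

$$\rho_{(+,-)}=q+cP_1,\qquad \rho_{(+,+)}=q+c(P_1+P_2).$$

Let $b_\epsilon$ be the column formed by stacking the twelve vectors $w_s(e_0+\epsilon_iu_i)$, for $1\le s\le6$ and $i=1,2$. By taking a Schur complement,

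$$\begin{pmatrix}v&b_\epsilon^T\\ b_\epsilon&I_{12}\otimes Q\end{pmatrix}\succeq0\quad\Longleftrightarrow\quad v\ge|w|^2\rho_\epsilon .$$

Let $A(w,v,p)$ be the direct sum of these matrices for the three sign pairs used above. It is affine and defines (2.4). It is positive definite at $(0,1,0)$, and positive semidefinite at $(0,0,p)$ for $|p|<1$. ∎

For these systems we take $\Omega$ to be the region $|w|<1$, which does not affect stability. The obstruction to stability will come from the following observation.

**PROPOSITION 2.3:**

*If $X$ is connected and there is a continuous injection $\iota:Y'\to\mathbb R^5$, then $X$ is simply connected.*

**PROOF:**

By invariance of domain, $\iota$ is a homeomorphism onto an open subset of $S^5$. Cover $S^5$ by the open sets $O_1=\iota(Y')$ and $O_2=S^5\setminus\iota(Y)$. Their intersection is homeomorphic to $Y'\setminus Y\cong S^4\times\mathbb R$, so it is connected and simply connected. Since the union and the intersection are connected, so is $O_2$. Van Kampen's theorem gives $\pi_1(O_1)*\pi_1(O_2)=\pi_1(S^5)=1$. Thus $\pi_1(X)\cong\pi_1(O_1)$ is trivial. ∎

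**THEOREM 2.4:**

*Let $H$ be admissible, and consider either system of Proposition 2.2.*

*a. If $X$ is contractible, the system is $C^r$ stable. In fact there are arbitrarily small open neighborhoods $W$ of the origin for which there are $C^r$ diffeomorphisms*

$$\psi_p:W\cap F(0)\to W\cap F(p)$$

*for all small $p$. They move points by $O(|p|)$, and they and their inverses have Lipschitz constants bounded independently of $p$.*

*b. If $X$ is connected but not simply connected, the system is not $C^1$ stable. In fact, for every open neighborhood $W$ of the origin and all small $p\ne0$, the set $W\cap F(p)$ is not $C^1$ diffeomorphic to any relatively open subset of $F(0)$.*

**PROOF:**

Part (a) uses a lemma whose proof is deferred to the appendix.

**LEMMA 2.5:**

*If $X$ is contractible, there are a $C^r$ diffeomorphism $\Phi$ of $\mathbb R^6$ and a positive $C^r$ function $u$ with $g(\Phi(y))=u(y)y_1$. Near the origin and outside a bounded set, $\Phi$ is the identity and $u=1$.*

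Put $\alpha(y)=u(y)(|\Phi(y)|/|y|)^{m+1}$, with $\alpha(0)=1$. This function is positive and $C^r$, and (2.2) gives $G_1\circ\Phi=\alpha G_0$. Choose $R$ so that $\Phi(y)=y$ and $\alpha(y)=1$ for $|y|\ge R$, and choose

$$M>\max_{|y|\le R}(1+\alpha(y))|G_0(y)|.$$

Take a smooth compactly supported vector field on $\mathbb R$ that equals $v\,\partial/\partial v$ on $[-M,M]$. Let $\tau(y,\cdot)$ be its flow for time $\log\alpha(y)$. Each $\tau(y,\cdot)$ is an increasing diffeomorphism of $\mathbb R$, and

$$\tau(y,G_0^+(y))=\alpha(y)G_0^+(y)=G_1^+(\Phi(y)).$$

By (2.2), for $p\ne0$ the map

$$\Xi_p(w,v)=\big(\sigma\Phi(w/\sigma),\ \sigma^{m+2}\tau(w/\sigma,\ v/\sigma^{m+2})\big)$$

is therefore a $C^r$ diffeomorphism of $\mathbb R^7$ carrying the epigraph of $G_0^+$ onto that of $G_p^+$. Let $\Xi_0$ be the identity.

The map $\Xi_p$ moves points by $O(\sigma)$. Its Jacobian is block triangular, with diagonal blocks $\Phi'$ and $\tau_v$ and off-diagonal block $\sigma^{m+1}\tau_y$. This matrix and its inverse are bounded uniformly for $|p|\le1$.

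Fix $0<\delta<1$ and let $V=\{(w,v)\mid |w|<\delta,\ |v|<\delta\}$. The map $\Xi_p$ changes $w$ only within the ball of radius $\sigma R$, and changes $v$ only within an interval of length $O(\sigma^{m+2})$ about zero. Hence $\Xi_p(V)=V$ for small $p$.

The map $T_p(w,v)=(w,|w|^2q+cv)$ carries the epigraph of $G_p^+$ over $|w|<1$ onto $F(p)$. It and its inverse are analytic in $(w,v,p)$. Set $\psi_p=T_p\circ\Xi_p\circ T_0^{-1}$. In class B take $W=T_0(V)$, and in class A take

$$W=\{(T_p(w,v),p)\mid (w,v)\in V,\ |p|<\delta\}.$$

These neighborhoods shrink to the origin with $\delta$, and (a) follows.

For (b), define the *crease* of $F(p)$ to be the set of its points at which the tangent cone is neither $\mathbb R^7$ nor a half-space. Each $F(p)$ lies in the closure of its interior. So for a $C^1$ diffeomorphism between relatively open subsets of $F(p)$ and $F(0)$, the derivatives of the map and of its inverse are mutually inverse at every point. They carry tangent cones onto tangent cones, and the map preserves creases.

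By (2.4), $F(p)$ is the epigraph of the maximum of two $C^1$ functions whose difference is $cG_p$. Its crease is thus the graph of $|w|^2q$ over the set where $G_p=0$ and $\nabla G_p\ne0$. By (2.2), within the unit ball that set is $E\setminus\{0\}$ for $p=0$, and $\sigma X\setminus\{0\}$ for $p\ne0$.

For small $p\ne0$ the crease points over $\sigma Y'$ all lie in $W$. Suppose $\theta$ is a $C^1$ diffeomorphism of $W\cap F(p)$ onto a relatively open subset of $F(0)$, and let $\theta_w$ denote its first six components. Then

$$\iota(y)=\sigma^{-1}\theta_w\big(\sigma y,\ |\sigma y|^2q(\sigma y,p)\big) \tag{2.5}$$

is a continuous injection of $Y'$ into $E\cong\mathbb R^5$. This contradicts Proposition 2.3. ∎

## 3. Undecidability.

We need three results from topology. Homology has integer coefficients.

**(T1)** There is a computable sequence of finite presentations of groups $\Gamma_i$, with $H_1(\Gamma_i)=H_2(\Gamma_i)=0$, such that $\{i\mid\Gamma_i=1\}$ is not recursive (Novikov; see [13, §10], [3]).

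**(T2)** Every finitely presented group with $H_1=H_2=0$ is the fundamental group of a smooth homology 5-sphere that bounds a compact contractible smooth manifold (Kervaire [6, Ths. 1 and 3]).

**(T3)** A smooth homotopy sphere of dimension five or six is diffeomorphic to the standard sphere. A smoothly embedded $S^5$ in $S^6$ can be carried to the equator by a smooth ambient isotopy [9, §9].

We also use two facts from real algebraic geometry: first-order sentences over the real field are decidable, and compact semialgebraic sets can be triangulated by an algorithm [1].

**THEOREM 3.1:**

*Let $r\ge1$ be an integer. No algorithm decides whether a system of class A is $C^r$ stable, and none decides this for class B.*

*More precisely, each class contains a computable sequence of systems, each satisfying the conclusion of part (a) or of part (b) of Theorem 2.4, such that the set of indices for which (a) holds is not recursive.*

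**PROOF:**

The following lemma is also proved in the appendix.

**LEMMA 3.2:**

*For every connected closed $C^\infty$ hypersurface $\Sigma\subset S^6$ there is an admissible $H$ whose manifold $X$ is homeomorphic to $\Sigma$ with one point removed.*

Let $\Gamma_i$ be as in (T1). By (T2) it is the fundamental group of a homology 5-sphere $\Sigma$ bounding a contractible manifold. The double of that manifold is simply connected by van Kampen's theorem, and is a homology sphere by the Mayer–Vietoris sequence. By (T3) it is $S^6$, so $\Sigma$ embeds in $S^6$. Lemma 3.2 now shows that there is an admissible $H$ for which

$$X\text{ has the homology of a point and }\pi_1(X)\cong\Gamma_i. \tag{3.1}$$

Such an $H$ can be found from $i$ by a search. Admissibility of a given polynomial is a first-order sentence. For admissible $H$, a triangulation of $Y$ yields the homology of $X$ and, when $X$ is connected, a presentation of $\pi_1(X)$. If two finite presentations define isomorphic groups, this is eventually confirmed by enumerating Tietze transformations. Interleave these tests over all rational polynomials, and let $H_i$ be the first admissible one for which (3.1) is confirmed.

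Apply Proposition 2.2 to $H_i$. If $\Gamma_i=1$, then $X$ is contractible by the theorems of Hurewicz and Whitehead, and part (a) of Theorem 2.4 applies. Otherwise part (b) applies. The assertion follows from (T1). ∎

Any property implied by conclusion (a) and excluded by conclusion (b) is equally undecidable. For instance, one may require both neighborhoods to be independent of $p$, as they are in [11], or require the diffeomorphisms to tend uniformly to the identity. In class A, the set $F(0)$ is locally Robinson's model $\ker D\cap(C-x_0)$.

We turn to the size of the diffeomorphisms when they exist. Define the *distortion* of a system as the infimum of the numbers $\lambda\ge1$ for which Definition 1.1 holds with $C^1$ diffeomorphisms that, together with their inverses, have Lipschitz constant $\lambda$. Under nondegeneracy the distortion is $1$, because the derivatives of Robinson's maps are close to the identity near $(x_0,p_0)$.

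**THEOREM 3.3:**

*No computable function of the data bounds the distortion of all those systems of class A whose distortion is finite. The same holds for class B.*

**PROOF:**

Use the sequence of Theorem 3.1 with $r=1$. When $\Gamma_i=1$ the distortion is finite, by Theorem 2.4(a). Suppose it is then less than $\beta_i$, for some computable sequence of positive integers $\beta_i$.

Compute an integer $\mu_i$ that is a Lipschitz constant for all the maps $w\mapsto(w,|w|^2q(w,p))$ on $|w|\le1$, for $|p|\le1$. These maps do not decrease distances. Put $\lambda_i=\beta_i\mu_i$. If $\Gamma_i=1$, formula (2.5) gives a map $\iota:Y'\to\mathbb R^5$ with

$$\lambda_i^{-1}|y-y'|\le|\iota(y)-\iota(y')|\le\lambda_i|y-y'|. \tag{3.2}$$

If $\Gamma_i\ne1$, Proposition 2.3 shows that there is no such map.

A map satisfying (3.2) exists on $Y'$ as soon as one exists on every finite subset. Indeed, take a dense sequence in $Y'$, and maps on its initial segments that send the first point to the origin. A diagonal subsequence converges on the whole sequence, and the limit extends by continuity.

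Thus $\Gamma_i\ne1$ if and only if, for some $j$, there are $j$ points of $Y'$ on which no map satisfies (3.2). For fixed $i$ and $j$ this is a first-order sentence. Hence $\{i\mid\Gamma_i\ne1\}$ is recursively enumerable. Its complement is recursively enumerable too, by listing the consequences of the relations. This contradicts (T1). ∎

## 4. Infinitely differentiable coordinates.

The construction of Section 2 joins two polynomials with finitely many derivatives, so it does not apply when $r=\infty$. For that case we prove a weaker lower bound, using quadratic constraints in an unrestricted number of variables.

Given finitely many pairs $\alpha_j,\beta_j\in\mathbb N^n$, let $\sim$ be the least equivalence relation on $\mathbb N^n$ with $\alpha_j+\gamma\sim\beta_j+\gamma$ for all $j$ and all $\gamma\in\mathbb N^n$. Koppenhagen and Mayr [7], building on Mayr and Meyer [8], proved that deciding whether the class of a given $\omega\in\mathbb N^n$ is finite is EXPSPACE-complete. We may suppose the entries are written in unary, after adding generators for repeated doubling if necessary.

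**THEOREM 4.1:**

*Deciding $C^\infty$ stability is EXPSPACE-hard for systems of rational quadratic inequalities that depend affinely on $p$, are convex for $|p|\le1$, and have a Slater point. This remains true if the diffeomorphisms are required to be $C^\infty$, or analytic, jointly in $(x,p)$.*

**PROOF:**

For $z\in\mathbb R^n$ consider the equation

$$\sum_j\xi_j(z)\,(z^{\alpha_j}-z^{\beta_j})=z^\omega \tag{4.1}$$

in unknown functions $\xi_j$.

If the class of $\omega$ is infinite, then by Dickson's lemma it contains elements $\gamma$ and $\gamma+\delta$ with $0\ne\delta\in\mathbb N^n$. It follows that $\omega\sim\omega+\delta$, so $z^\omega(1-z^\delta)$ is a polynomial combination of the binomials in (4.1). Hence (4.1) has an analytic solution near the origin.

If the class is finite, consider the functional that sums the coefficients of a power series over the class. It vanishes on the left side of (4.1) and equals $1$ on the right. So (4.1) has no solution in formal power series.

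Introduce an unknown constrained to equal $1$, and a new unknown for each multiplication by a single variable. In polynomial time this turns (4.1) into an equivalent system

$$M(z)\xi(z)=b, \tag{4.2}$$

with $M$ affine and $b$ constant.

Let $w=(z,s,t,u,y)$, where $s,t,u$ are scalars and $y$ has the dimension of $\xi$. Put

$$R_0=|y|^2-su,\qquad R_i=(M(z)y)_i-p\,s\,t\,b_i\quad(i\ge1).$$

Our system is

$$z\ge0,\qquad v_i\ge\kappa|w|^2\pm R_i\quad\text{for all }i\ge0,$$

with $\kappa$ large enough to make the constraints convex for $|p|\le1$. It has a Slater point. Subtracting $\kappa|w|^2$ from each $v_i$ transforms its feasible set into

$$S(p)=\{(w,v)\mid z\ge0,\ v_i\ge|R_i|\text{ for all }i\}.$$

Suppose (4.2) has an analytic solution $\xi$. The substitution

$$y\mapsto y+pst\,\xi(z),\qquad u\mapsto u+2pt\langle y,\xi(z)\rangle+p^2st^2|\xi(z)|^2$$

preserves $R_0$ and turns each $R_i(\cdot,p)$ into $R_i(\cdot,0)$. It is a local diffeomorphism, jointly analytic, that fixes the origin and carries $S(0)$ to $S(p)$. So the system is stable in all the stated senses.

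Conversely, suppose that for some $p\ne0$ a neighborhood of the origin in $S(p)$ is $C^\infty$ diffeomorphic to a relatively open subset of $S(0)$. The set $S(0)$ is invariant under translation in $t$. Transporting $\partial/\partial t$ gives a $C^\infty$ vector field $V$ near the origin, with $V(0)\ne0$, such that $\pm V$ lies in the tangent cone at each point of $S(p)$.

Such a field annihilates the gradient of every active constraint. In particular the components $V_z$ and $V_v$ vanish at the origin, and

$$\langle\nabla_wR_i,V_w\rangle=0\quad\text{at feasible points where }v_i=R_i=0. \tag{4.3}$$

Apply (4.3) with $i=0$ along rays on which $z=0$, $t=0$ and $|y|^2=su$, taking each $v_j=|R_j|$. Dividing by the ray parameter and passing to the origin gives

$$2\langle y,V_y(0)\rangle-uV_s(0)-sV_u(0)=0\quad\text{whenever }|y|^2=su.$$

This quadric spans the space of $(s,u,y)$, so $V_s$, $V_u$ and $V_y$ vanish at the origin. Therefore $V_t(0)\ne0$.

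Now apply (4.3) with $i\ge1$ at the points where $z\ge0$, $s$ is small, and all other variables are zero. We get $M(z)V_y=psV_tb$. Differentiation in $s$ at $s=0$ shows that $\xi=(pV_t)^{-1}\partial V_y/\partial s$ solves (4.2) for small $z\ge0$. Its Taylor series is then a formal solution.

The system is thus stable exactly when the class of $\omega$ is infinite. Since EXPSPACE is closed under complementation, the theorem follows. ∎

We do not know whether $C^\infty$ stability is decidable in classes A and B. Nor do we know whether Theorem 3.1 holds with two inequalities in class B. A single convex inequality with a Slater point is always nondegenerate.

## Appendix.

It remains to prove Lemmas 2.5 and 3.2. Both use the following form of the standard homotopy method of Thom and Mather.

**LEMMA A.1:**

*Let $f:\mathbb R^6\to\mathbb R$ be $C^{r+1}$ with zero as a regular value, and let $K$ be compact. Suppose $\tilde f$ is $C^{r+1}$, equals $f$ outside $K$, and is sufficiently close to $f$ in the $C^1$ norm. Then zero is a regular value of $\tilde f$, and $\tilde f\circ\Phi=uf$ for a $C^r$ diffeomorphism $\Phi$ and a positive $C^r$ function $u$. Outside $K$, $\Phi$ is the identity and $u=1$.*

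**PROOF:**

Put $e=\tilde f-f$ and $f_t=f+te$ for $0\le t\le1$. If $e$ is small enough, $J_t=|\nabla f_t|^2+f_t^2$ is positive everywhere. The vector field $-e\nabla f_t/J_t$ is $C^r$ and vanishes outside $K$. Its flow $\Phi_t$ satisfies

$$\frac{d}{dt}\,f_t\circ\Phi_t=(\mu_tf_t)\circ\Phi_t,\qquad\text{where }\mu_t=ef_t/J_t .$$

Take $\Phi=\Phi_1$ and $u=\exp\int_0^1\mu_t\circ\Phi_t\,dt$. ∎

Below we identify $S^6$ with $\mathbb R^6\cup\{\infty\}$, so that $\hat E=E\cup\{\infty\}$ is an equator.

**PROOF OF LEMMA 2.5:**

Mollify $g-y_1$ to obtain a $C^\infty$ function $\tilde g$ that is $C^1$ close to $g$ and equals $y_1$ outside $B$. By Lemma A.1 with $K=\operatorname{cl}B$, its zero set is regular and contractible, and it suffices to prove the assertion for $\tilde g$.

The set $\Sigma=\tilde g^{-1}(0)\cup\{\infty\}$ is a closed smooth hypersurface in which the complement of a point is contractible. It is therefore a homotopy sphere. By (T3) an orientation-preserving diffeomorphism $\Psi$ of $S^6$ carries $\hat E$ onto $\Sigma$. After precomposing with a Möbius transformation that preserves $\hat E$ and the orientation, we may assume that $\Psi$ carries $\{y_1>0\}$ onto $\{\tilde g>0\}$ and fixes $0$ and $\infty$.

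Use the coordinates $y$ near $0$ and $y/|y|^2$ near $\infty$. In each chart $\Psi$ is a germ of a diffeomorphism preserving the origin, the orientation and the half-space $\{y_1>0\}$. Such a germ is joined to the identity by a smooth path of germs of the same kind. First $\Psi(ty)/t$ joins it to its derivative; then one uses the connectedness of the group of linear maps with these properties.

The velocity field of the path vanishes at the origin and is tangent to $E$. Cutting off the two velocity fields and integrating, we obtain a diffeomorphism $\Theta$ of $S^6$ that preserves the half-space and agrees with $\Psi$ near $0$ and $\infty$.

The map $\Phi=\Psi\circ\Theta^{-1}$ is the identity near $0$ and $\infty$. The smooth function $\tilde g\circ\Phi$ has the sign of $y_1$ and has nonzero gradient on $E$. Hence $u=(\tilde g\circ\Phi)/y_1$ extends to a positive smooth function, equal to $1$ near $0$ and $\infty$. ∎

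**PROOF OF LEMMA 3.2:**

After a diffeomorphism of $S^6$, we may suppose that $\Sigma$ contains $\infty$ and coincides with $\hat E$ near it. Since $\Sigma$ separates $S^6$, a partition of unity gives a $C^\infty$ function $\gamma$ on $\mathbb R^6$ that has zero as a regular value, has zero set $\Sigma\setminus\{\infty\}$, and equals $x_1$ outside a bounded set.

We first convert $\gamma$ to the form $x_1+(\varphi^+)^k$. Let $b(x)=\eta(1-|x|^2)$, with $\eta>0$ so small that $f_0=x_1+(b^+)^k$ satisfies $\partial f_0/\partial x_1>0$. Then

$$\Theta(x)=(f_0(x),x_2,\dots,x_6)$$

is a $C^{r+1}$ diffeomorphism equal to the identity outside the open unit ball. In particular $b(\Theta^{-1}(0))>0$.

For $\varepsilon>0$ put $f=\varepsilon\gamma(\Theta/\varepsilon)$. Zero is a regular value of $f$, and its zero set is homeomorphic to $\Sigma\setminus\{\infty\}$. The difference $f-f_0$ is $O(\varepsilon)$, and its support shrinks to $\Theta^{-1}(0)$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $b$ and $b^k+f-f_0$ are positive on that support. Then

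$$\varphi=(b^k+f-f_0)^{1/k}$$

is $C^1$ and equals $b$ off the support. Moreover $f=x_1+(\varphi^+)^k$, and $\varphi<0$ for $|x|>1$.

There are rational polynomials $H_0$, negative for $|x|\ge2$, that are arbitrarily close to $\varphi$ in the $C^1$ norm on $|x|\le2$. To get one, approximate $\varphi$ on $|x|\le4$ by the Weierstrass theorem, and subtract $(|x|/3)^{2j}$ with $j$ large.

For a large integer $\nu$, put $\delta=\nu^{-k}$ and

$$H(y)=\nu^{-1}H_0\big((y-a)/\delta\big).$$

This polynomial is negative outside $B$. Its degree, and hence the exponent $m$, does not depend on $\nu$. The corresponding function (2.1) satisfies

$$\delta^{-1}g(a+\delta x)=x_1+|a+\delta x|^{1-m}H_0^+(x)^k .$$

The right side equals $f$ for $|x|\ge2$. By choosing first $H_0$ and then $\nu$, we can make it as close to $f$ as we wish in the $C^1$ norm. Lemma A.1 then shows that $H$ is admissible and that $X$ is homeomorphic to $\Sigma\setminus\{\infty\}$. ∎
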